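# How Far Smoothing Can Go for Private Quantiles with Atoms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inverse sensitivity (IS) mechanism for $m$ private quantiles fails on data with atoms. Lalanne, Gastaud, Grislain, Garivier and Gribonval repair it by jittering the data (HSJointExp), and they leave open how to implement the more principled repair, smoothing by a max kernel. We determine what smoothing can gain and what it costs.

We prove a lower bound for every exponential mechanism whose utility peaks at the empirical quantiles, with any kernel, any base measure and any small jitter. If the target ranks are far enough apart, precision $\rho\to0$ requires a rank error of $(2-o(1))\,m\log(1/\rho)/\epsilon$. HSJointExp attains this bound, constant included, while recursive algorithms beat the whole family by a factor of order $m/\log^2m$.

We then solve the implementation problem. For the sup-norm kernel, smoothed IS can be sampled exactly in $O(n\log n+nm^2)$ operations. For the Euclidean kernel, its normalizing constant is #P-hard to compute, yet a polynomial-time sampler matches its density up to a factor arbitrarily close to $1$, and so preserves pure differential privacy.

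## 1 Introduction

Published statistics can reveal the records behind them. *Differential privacy* (DP) [1] controls this risk by limiting the effect of any one record on the law of the output. Quantiles are among the statistics most often released in this way. The quantile of order $p$ of a distribution with cumulative distribution function $F$ is $F^{-1}(p)=\inf\{t:F(t)\ge p\}$. For incomes, ages or censored measurements, it often falls on an atom.

A single quantile is usually released with the exponential mechanism [2, 3]. Gillenwater, Joseph and Kulesza [4] extended this to $m$ quantiles with *JointExp*, and argued heuristically that its error grows linearly in $m$. An upper bound on its sample complexity appears in [5]. The recursive algorithm *RecExp* [6] has a rank error polylogarithmic in $m$. It was analyzed statistically in [7], and improved for well-separated quantiles in [8].

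Lalanne et al. [9] showed that JointExp nearly coincides with the *inverse sensitivity* mechanism studied by Asi and Duchi [10, 11], and that both are inconsistent on isolated atoms. The general remedy of [10] is to maximize the utility over a ball of radius $\rho$. This is easy for one quantile [10, 12, 13]. For several quantiles, [9] leaves open both the evaluation and the sampling of the smoothed mechanism, which it regards as intractable. It proposes instead *HSJointExp*, which adds noise to the data before running JointExp. It also suspects, without proof, that smoothed IS is suboptimal for many quantiles. To our knowledge, these questions have remained open.

### 1.1 Contributions and organization of the paper

Section 2 fixes the notation. Section 3 proves a lower bound for a family that contains JointExp, HSJointExp, IS and all their smoothings, with arbitrary base measures. The bound is sharp. It shows that jittering loses nothing to first order in the worst case, and it confirms the suspected suboptimality of smoothed IS. On $m$ equally likely atoms, the best precision in this family is $\exp(-(1+o(1))\,n\epsilon/(4m^2))$. We also show that the noise level recommended in [9] makes HSJointExp inconsistent as soon as $m\ge4$.

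Section 4 computes the inverse sensitivity smoothed in sup norm, for all data and all candidates, ties included. It then gives an exact sampler whose cost is within that of JointExp.

Section 5 treats the Euclidean kernel, which is the one written in [9]. There, normalization is #P-hard, but sampling is possible in polynomial time. All proofs are in the appendices.

## 2 Background

A dataset is $\mathbf X\in[0,1]^n$. Its order statistics are $X_{(i)}$, with $X_{(i)}=-\infty$ for $i\le0$ and $X_{(i)}=+\infty$ for $i>n$. The distance $d(\mathbf X,\mathbf Y)$ is the least number of entries of $\mathbf X$ that must be replaced to obtain a permutation of $\mathbf Y$.

Given $0<p_1<\dots<p_m<1$, let $r_j=\lceil np_j\rceil$, and assume $r_1<\dots<r_m<n$. Put $r_0=0$ and $g_j=r_j-r_{j-1}\ge1$. The vector of empirical quantiles is
$$\mathcal Q(\mathbf X)=(X_{(r_1)},\dots,X_{(r_m)})\in O:=\{\mathbf q:0\le q_1\le\dots\le q_m\le1\}.$$
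An output $\mathbf q$ is **$(K,\rho)$-accurate** if
$$X_{(r_j-K)}-\rho\le q_j\le X_{(r_j+K)}+\rho\qquad\text{for all }j.$$
We call $K$ the rank error and $\rho$ the precision.

### 2.1 Differential privacy

A mechanism $\mathcal M$ is $\epsilon$-DP if $\mathbb P(\mathcal M(\mathbf X)\in S)\le e^{\epsilon d(\mathbf X,\mathbf Y)}\,\mathbb P(\mathcal M(\mathbf Y)\in S)$ for all $\mathbf X,\mathbf Y$ and all events $S$. A utility $u$ has sensitivity at most $1$ if $|u(\mathbf X,\mathbf q)-u(\mathbf Y,\mathbf q)|\le d(\mathbf X,\mathbf Y)$ always holds.

For such a $u$ and a finite nonzero base measure $\mu$, the exponential mechanism $\mathcal E_{u,\mu}(\mathbf X)$ has $\mu$-density proportional to $e^{\epsilon u(\mathbf X,\cdot)/2}$. It is $\epsilon$-DP [2]. We write $\lambda=e^{-\epsilon/2}$.

### 2.2 Smoothed inverse sensitivity

For $\rho\ge0$ and $s\in\{2,\infty\}$, let
$$\ell^\rho_s(\mathbf X,\mathbf q)=\min\{d(\mathbf X,\mathbf Y):\|\mathcal Q(\mathbf Y)-\mathbf q\|_s\le\rho\}.$$
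The mechanism $\mathrm{IS}^\rho_s$ is the exponential mechanism with utility $-\ell_s^\rho$ and Lebesgue measure on $O$. For $\rho=0$, it is the non-smoothed IS mechanism.

### 2.3 JointExp and HSJointExp

JointExp uses Lebesgue measure and the utility
$$u_{\rm JE}(\mathbf X,\mathbf q)=-\frac12\sum_{j=1}^{m+1}\Big|n(p_j-p_{j-1})-\#\{i:q_{j-1}<X_i\le q_j\}\Big|,$$
where $p_0=0$, $p_{m+1}=1$, $q_0=-\infty$ and $q_{m+1}=+\infty$. HSJointExp with amplitude $\alpha$ adds to each point an independent uniform variable on $[-\alpha,\alpha]$, then runs JointExp on $[-\alpha,1+\alpha]$.

## 3 No smoothing beats jittering in the worst case

The mechanisms above all give the empirical quantiles a nearly maximal score. This property alone limits their accuracy.

**Definition.** A utility $u\le0$ of sensitivity at most $1$ is *faithful* if $u(\mathbf Y,\mathcal Q(\mathbf Y))\ge-m$ whenever each coordinate of $\mathcal Q(\mathbf Y)$ occurs only once in $\mathbf Y$. A *faithful mechanism* has the form
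$$\mathbf X\mapsto\mathcal E_{u,\mu}\big(\mathrm{proj}(\mathbf X+\mathbf w)\big),$$
where $u$ is faithful, $\mu$ is any base measure, and $\mathbf w$ is an exchangeable noise vector, independent of the data, with $\|\mathbf w\|_\infty\le1/(10m)$. The mechanism $\mathcal E_{u,\mu}$ may work on any closed interval containing $[0,1]$, and $\mathrm{proj}$ projects the points onto that interval.

These mechanisms are $\epsilon$-DP [9, Proposition 4]. The utilities $-\ell_s^\rho$ are faithful. So is $u_{\rm JE}$, because each of its $m+1$ absolute values is below $1$ at such a pair $(\mathbf Y,\mathcal Q(\mathbf Y))$. Maximizing a faithful utility over any data-independent neighborhood of $\mathbf q$ keeps it faithful. The freedom in $\mu$ covers priors and discretizations.

Call an integer $K\ge0$ *admissible* if the sets $\{r_j-K,\dots,r_j+K\}$ are disjoint subsets of $\{1,\dots,n\}$. For evenly spaced quantiles, this allows $K$ up to about $n/(2m)$.

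**Theorem 1.** *For every faithful mechanism $\mathcal M$, every admissible $K$ and every $\rho>0$, there is a dataset $\mathbf X$ such that*
$$\mathbb P\big(\mathcal M(\mathbf X)\text{ is }(K,\rho)\text{-accurate}\big)\le(20m\rho)^m\,e^{\epsilon(K+2m)/2}.$$

The proof is in Appendix B.1. The dataset has an atom of $2K+1$ points at each quantile. Carrying about $K$ points from one end of the range to the other pushes *all* the quantiles off their atoms at once. The utility pays for this once, whereas the volume gains a factor of order $1/(m\rho)$ in each of the $m$ coordinates.

The next bounds use the standard volume argument, which for smoothed IS is that of [10, 11]. They are proved in Appendix B.2.

**Proposition 2.** *Let $\rho,\beta\in(0,1]$ and let $K\ge0$ be an integer. On every dataset, the probability that the output is not $(K,\rho)$-accurate is at most*

- $\rho^{-m}e^{-\epsilon K/2}$ *for* $\mathrm{IS}_\infty^\rho$;
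- $(\sqrt m/\rho)^me^{-\epsilon K/2}$ *for* $\mathrm{IS}_2^\rho$;
- $\beta+\big(3n^2/(\beta\rho)\big)^me^{-\epsilon(K-m)/2}$ *for HSJointExp with* $\alpha=\rho$.

Suppose that a faithful mechanism is $(K,\rho)$-accurate with probability at least $1/2$ on every dataset, with $K$ admissible. Theorem 1 gives
$$K\ge\frac{2m}{\epsilon}\Big(\log\frac1\rho-\log(40m)-\epsilon\Big).$$
By Proposition 2, HSJointExp achieves $K=\frac{2m}\epsilon\big(\log\frac1\rho+O(\log n+\epsilon)\big)$. When $\log(1/\rho)\gg\log n+\epsilon$, no kernel and no base measure can improve even its leading constant.

**Remark 1 (the whole family is suboptimal).** Suppose that the data points and the ends of the range are $\Delta$-separated. With probability $1-\beta$, the $\epsilon$-DP version of RecExp satisfies
$$\max_j\big|\#\{i:X_i<q_j\}-\lfloor np_j\rfloor\big|\le\frac4\epsilon(\log_2m+1)^2\log\frac m{\Delta\beta}$$
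([6], in the form stated in [7, Section 2.2]). Uniform jitter of amplitude $\rho$, in a slightly enlarged range, gives $\Delta$ of order $\rho/n^2$ with probability $0.9$. RecExp is then $(K,\rho)$-accurate with $K=O(1+\log^2(2m)\log(n/\rho)/\epsilon)$.

Take evenly spaced quantiles, $\epsilon\le1$, $\rho=1/n$ and $n\ge Cm^2\log(n)/\epsilon$ for a large constant $C$. Every faithful mechanism, and in particular smoothed IS, then has a worst-case rank error larger by a factor $\Omega(m/\log^2(2m))$.

**Remark 2 (unbiased mechanisms).** Consider any mechanism whose densities $f_{\mathbf Y}$, with respect to some fixed measure, satisfy $f_{\mathbf X}\le e^{\epsilon d(\mathbf X,\mathbf Y)}f_{\mathbf Y}$ everywhere and are maximal at $\mathcal Q(\mathbf Y)$. The utility $\frac1{2\epsilon}\log(f_{\mathbf Y}/\max f_{\mathbf Y})$ is faithful, so Theorem 1 applies with $4\epsilon$ in place of $\epsilon$.

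For finite output spaces with counting measure, these are the 0–1 unbiased mechanisms of Asi and Duchi. Their bound [10, Proposition 2.1] is the closest earlier result, and our proof also bounds a normalizing constant from below through the inverse sensitivity. The new steps are the simultaneous shift of all quantiles and a symmetrization that eliminates the base measure.

We now pass to the statistical setting of [9]. For $x_1<\dots<x_m$ in $[0,1]$, let $\mathbb P_{\mathbf x}$ be uniform on these points. With $p_j=(2j-1)/(2m)$, its vector of quantiles is $\mathbf x$.

**Corollary 3.** *Fix $m$, $\epsilon$ and $c>0$, and let $\rho_n=e^{-cn}$. Let $\hat{\mathbf q}$ be computed from $n$ i.i.d. samples of $\mathbb P_{\mathbf x}$. As $n\to\infty$, the quantity $\inf_{\mathbf x}\mathbb P(\|\hat{\mathbf q}-\mathbf x\|_\infty\le\rho_n)$*

1. *tends to $1$ if $c<\epsilon/(4m^2)$, for $\mathrm{IS}_\infty^{\rho_n}$, for $\mathrm{IS}_2^{\rho_n}$ and for HSJointExp with $\alpha=\rho_n$;*
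2. *tends to $0$ if $c>\epsilon/(4m^2)$, for every sequence of faithful mechanisms.*

**Example 1.** The amplitude $\alpha=e^{-n\epsilon/48}$ is derived in [9, Section 5.2] for one median, and recommended for general use in [9, Section 6.2]. Take $m\ge4$ and $x_j=p_j=(2j-1)/(2m)$. With this amplitude, HSJointExp is inconsistent on $\mathbb P_{\mathbf x}$:
$$\liminf_{n\to\infty}\ \mathbb P\Big(\|\hat{\mathbf q}-\mathbf x\|_\infty>\frac1{8m^2}\Big)\ge\frac12.$$
This does not contradict the general consistency theorem of [9], in which $\alpha$ does not depend on $n$.

The corollary and the example are proved in Appendix B.3.

## 4 Sup-norm smoothing, at the cost of JointExp

The formula for the inverse sensitivity in [9, Theorem 1] excludes candidates that have ties or meet the data. Smoothing gives those candidates positive volume, so they must now be handled. Define
$$A(q)=\#\{i:X_i<q-\rho\},\qquad B(q)=\#\{i:X_i\le q+\rho\}.$$

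**Theorem 4.** *Let $\rho\ge0$, $\mathbf X\in[0,1]^n$ and $\mathbf q\in O$. Put $t_0=0$ and, for $j=1,\dots,m$,*
$$c_j=\big(A(q_j)+1-t_{j-1}-g_j\big)_+,\qquad t_j=\min\{t_{j-1}+g_j+c_j,\ B(q_j)\}.\tag{1}$$
*With $c_{m+1}=(r_m-t_m)_+$, we have $\ell_\infty^\rho(\mathbf X,\mathbf q)=c_1+\dots+c_{m+1}$.*

The proof is in Appendix B.4. The recursion greedily matches data points to ranks, in the spirit of [14]. After the first $r_j$ ranks are filled, $t_j$ data points have been used or discarded, and $c_j$ of them were discarded at step $j$.

The state $t_j$ can depend on all of $q_1,\dots,q_j$, so the density does not factor over consecutive coordinates as that of JointExp does. Nevertheless, sampling is no more expensive than the $O(nm\log n+nm^2)$ operations of [4].

**Theorem 5.** *For every dataset and every $\rho\ge0$, one can compute the normalizing constant of $\mathrm{IS}_\infty^\rho$ and sample from it exactly in $O(n\log n+nm^2)$ operations. An operation is a real arithmetic operation, a comparison or a uniform draw.*

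The algorithm and its analysis are in Appendix A.1.

## 5 Euclidean smoothing: hard to normalize, possible to sample

The sampler of [4] and that of Theorem 5 both compute a normalizing constant. For the Euclidean kernel, this route is closed.

**Theorem 6.** *Fix $\epsilon>0$. Given rational $\mathbf X,\mathbf p,\rho$ and an integer $N$ in unary, computing*
$$Z=\int_O\lambda^{\ell_2^\rho(\mathbf X,\mathbf q)}\,d\mathbf q$$
*to within $2^{-N}$ is #P-hard under polynomial-time Turing reductions. This holds even for datasets made of $m$ atoms of equal size.*

The proof is in Appendix B.5. It adapts to a ball the inclusion–exclusion method of Dyer and Frieze [15].

Sampling does not require $Z$, however. The sublevel sets of $\ell_2^\rho$ are unions of exponentially many overlapping convex sets, but a small nondeterministic automaton describes them closely enough for rejection sampling. Words accepted by such an automaton can be sampled by a theorem of Arenas, Croquevielle, Jayaram and Riveros [16].

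**Theorem 7.** *Let $\mathbf X$, $\mathbf p$, $\rho\in(0,1]$ and $\lambda$ be rational, and let $\eta\in(0,1)$. Let $f$ be the density of $\mathrm{IS}_2^\rho(\mathbf X)$. There is a sampler whose output density $\hat f$ satisfies*
$$e^{-\eta}f\le\hat f\le e^\eta f\quad\text{almost everywhere.}$$
*In particular, it is $(\epsilon+2\eta)$-DP. Its running time is polynomial in the bit size of the input and in $\log(1/\eta)$, where uniform real draws and arithmetic on them have unit cost.*

The proof is in Appendix A.2. The dependence on $\rho$ is through its bit size, so the exponentially small radii of Corollary 3 are allowed.

## 6 Conclusion

Smoothed inverse sensitivity for many quantiles can be implemented, exactly for the sup norm and with arbitrarily small privacy overhead for the Euclidean norm. In the worst case, however, it has no first-order advantage over jittering. Escaping the linear dependence on $m$ requires leaving the faithful family, as recursive algorithms do.

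The lower bound is restricted to admissible rank errors and to jitter of amplitude at most $1/(10m)$. For unbounded noise, the same proof holds with the extra term $\mathbb P(\|\mathbf w\|_\infty>1/(10m))$. The bound does not exclude gains from smoothing on particular datasets. We have not studied the numerical stability of the sup-norm sampler, and we do not claim that the Euclidean sampler is practical.

## A Sampling from the smoothed mechanisms

### A.1 The sup-norm kernel: proof of Theorem 5

We use forward integration and backward sampling, as in [4]. Iterated integrals of this kind also occur in boundary-crossing computations for order statistics [17].

Let $x_t^\pm$ be the projection of $X_{(t)}\pm\rho$ onto $[0,1]$. These points cut $[0,1]$ into at most $2n+1$ open *cells*, on which $A$ and $B$ are constant. For $q$ in a cell,
$$B(q)\ge t\iff q>x_t^-,\qquad A(q)\ge t\iff q>x_t^+.$$
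Cell endpoints have measure zero and are ignored.

**The recursion.** Let $W_j(t',t;q)=\lambda^{c_j}$ if (1) with $t_{j-1}=t'$ and $q_j=q$ gives $t_j=t$, and let it be $0$ otherwise. For $0\le t\le n$, define $F_{0,t}=\mathbf 1[t=0]$ and
$$f_{j,t}(q)=\sum_{t'}W_j(t',t;q)F_{j-1,t'}(q),\qquad F_{j,t}(q)=\int_0^qf_{j,t},\qquad M_{j,t}=F_{j,t}(1).$$
Quantities with $t<0$ are zero. By Theorem 4, the normalizing constant is $\sum_t\lambda^{(r_m-t)_+}M_{m,t}$.

The sampler draws $t_m$ with probability proportional to $\lambda^{(r_m-t_m)_+}M_{m,t_m}$ and sets $q_{m+1}=1$. Then, for $j=m,\dots,1$, it draws

- $q_j$ with density proportional to $f_{j,t_j}$ on $[0,q_{j+1}]$;
- $t_{j-1}$ with probability proportional to $W_j(t_{j-1},t_j;q_j)F_{j-1,t_{j-1}}(q_j)$.

The normalizers of these two draws are $F_{j,t_j}(q_{j+1})$ and $f_{j,t_j}(q_j)$. The product of all conditional densities therefore telescopes to a constant times $\lambda^{c_1+\dots+c_{m+1}}$, which proves exactness.

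**A closed form for one step.** Recursion (1) gives $t_j\ge A(q_j)$. Hence $F_{j,t}$ is constant, equal to $M_{j,t}$, on $[x_{t+1}^+,1]$. Write $g=g_j$. There are three cases in (1):

- if $A(q)<t'+g\le B(q)$, then $c_j=0$ and $t=t'+g$;
- if $t'+g>B(q)$, then $c_j=0$ and $t=B(q)$;
- if $t'+g\le A(q)$, then $c_j=A(q)+1-t'-g$ and $t=\min\{A(q)+1,B(q)\}$.

Since $g\ge1$, it follows that
$$\begin{aligned}f_{j,t}(q)={}&\mathbf 1[q>x_t^-]\,F_{j-1,t-g}(q)-\mathbf 1[q>x_t^+]\,M_{j-1,t-g}\\&+\mathbf 1[B(q)=t]\,D_j(q)+\mathbf 1\big[\min\{A(q)+1,B(q)\}=t\big]\,U_j(A(q)),\end{aligned}\tag{2}$$
where
$$D_j(q)=\sum_{t'}\mathbf 1[q\le x^-_{t'+g}]\,F_{j-1,t'}(q),\qquad U_j(a)=\sum_{t'\le a-g}\lambda^{a+1-t'-g}M_{j-1,t'}.$$
Neither $D_j$ nor $U_j$ depends on $t$. All values of $U_j$ follow in $O(n)$ operations from $U_j(a)=\lambda\,(U_j(a-1)+M_{j-1,a-g})$.

**Cost of the forward pass.** We store each function as a sum of terms of two kinds, each attached to a cell endpoint $z$.

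- A *monomial term* is $\gamma\,\mathbf 1[q>z](q-z)^k$. We also store its value at $1$. Integrating it costs $O(1)$.
- A *general term* is $\mathbf 1[q>z]P(q)$, with $P$ of degree at most $m$ stored by its coefficients. Integrating or evaluating it costs $O(m)$.

We maintain the following invariant, which holds for $j=0$. The function $F_{j,t}$ has $O(j+1)$ monomial terms. Its general terms all have $z\le x_{t+1}^-$, and there are $O(1+\#\{\text{cells where }B=t\})$ of them.

At step $j$, say that a term of $F_{j-1,t'}$ *expires* if $z\le x_{t'+g}^-$. By the invariant, all general terms expire. Expand the polynomial of each expiring term, at cost $O(m)$. Then treat the four summands of (2) as follows.

1. In the first, the expiring terms merge into one general term at $x_t^-$. The others are passed on unchanged.
2. The second is one monomial term.
3. Only expiring terms contribute to $D_j$, each by one polynomial on the interval $(z,x^-_{t'+g}]$. Sweep through the cells, adding each polynomial where its interval starts and subtracting it where it ends. This gives $D_j$ on every cell, at cost $O(m)$ per cell and per expiring term. The third summand then consists of two general terms per cell where $B=t$, all with $z\le x^-_{t+1}$.
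4. The fourth is constant on each of the two intervals $\{A=t-1,\ B\ge t\}$ and $\{A=B=t\}$, and zero elsewhere. It gives at most four monomial terms.

Integration preserves the kind and the endpoint of each term, so the invariant holds at step $j$.

Each step creates $O(n)$ terms, and each term expires at most once. Creations and expirations thus cost $O(nm^2)$ in total. At each step there are $O(nm)$ monomial terms and $O(n)$ general terms. Scanning them, integrating them and computing all $M_{j,t}$ costs $O(nm)$. After sorting the data, the forward pass costs $O(nm^2)$.

**Cost of the backward pass.** On a cell with left end $z$, the weights $W_j$ are nonnegative constants. By induction, $f_{j,t}$ is there a polynomial in $q-z$ with nonnegative coefficients.

The function $f_{j,t_j}$ has $O(n+m)=O(n)$ terms, so its polynomial and its mass on each cell, truncated at $q_{j+1}$, cost $O(nm)$ in total. Choose a cell according to its mass. Expand the polynomial in powers of $q-z$, at cost $O(m^2)$, and choose a power $k$ according to its mass. Return the maximum of $k+1$ uniform points of the truncated cell.

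To draw $t_{j-1}$, tabulate $(q_j-z)^k$ for all endpoints $z$ and all $k\le m$, and evaluate every $F_{j-1,t'}(q_j)$. This also costs $O(nm)$. The $m$ backward steps cost $O(nm^2)$. ∎

### A.2 The Euclidean kernel: proof of Theorem 7

We use the following consequence of [16, Theorem 3.2], obtained by repeating its Las Vegas generator.

**Fact.** *Suppose that a nondeterministic finite automaton accepts at least one binary word of length $N$. One can sample a word whose law is within total variation $\tau$ of the uniform law on its accepted words of length $N$, in time polynomial in the size of the automaton, $N$ and $\log(1/\tau)$.*

For $0\le k\le n$, let $S_k=\{\mathcal Q(\mathbf Y):d(\mathbf X,\mathbf Y)\le k\}$, a compact subset of $O$. Let $S_k^\rho$ be the set of points of $O$ within Euclidean distance $\rho$ of $S_k$. Put $v_k=\lambda^k-\lambda^{k+1}$ for $k<n$, and $v_n=\lambda^n$. Since $S_n=O$,
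$$\lambda^{\ell_2^\rho(\mathbf X,\mathbf q)}=\sum_{k=0}^nv_k\,\mathbf 1[\mathbf q\in S_k^\rho].\tag{3}$$

**Step 1: the distance to $S_k$.** Partition $[0,1]$ into *pieces*: the distinct data values, and the connected components of their complement, called *gaps*. By Theorem 4 with $\rho=0$, the inverse sensitivity of $\mathbf z\in O$ depends only on the pieces $C_1\le\dots\le C_m$ containing its coordinates. Call it the *cost* of this sequence. For $\mathbf q\in O$, we claim that
$$\operatorname{dist}(\mathbf q,S_k)^2=\min\Big\{\sum_j\operatorname{dist}(q_j,C_j)^2:\ C_1\le\dots\le C_m\text{ has cost at most }k\Big\}.\tag{4}$$

The inequality $\ge$ is clear. Conversely, project each $q_j$ onto the closure of $C_j$. The resulting vector is nondecreasing, because projection is monotone in both the point and the interval. Its strict convex combinations with the vector of midpoints of the $C_j$ lie in $O\cap\prod_jC_j\subset S_k$. As $S_k$ is closed, it contains the vector, and (4) follows.

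The minimum in (4) is computed by dynamic programming over $j$, $C_j$, $t_j$ and $c_1+\dots+c_j$. Membership in $S_k^\rho$ can thus be tested in polynomial time.

**Step 2: a volume inequality.** For $\kappa\ge1$,
$$\operatorname{Vol}(S_k^{\kappa\rho})\le\kappa^m\operatorname{Vol}(S_k^\rho).\tag{5}$$
This is a version of Kneser's inequality [18] inside a convex set. Suppose first that $S_k$ is replaced by a finite subset of $O$. The intersection of $O$ with the Voronoi cell of a point $\mathbf z$ is convex and contains $\mathbf z$. The homothety of center $\mathbf z$ and ratio $1/\kappa$ maps its part within $\kappa\rho$ of $\mathbf z$ into its part within $\rho$ of $\mathbf z$. Summing over $\mathbf z$ proves the finite case.

Applying this to a finite $\xi$-net of $S_k$ gives (5) with the factor $(\kappa+\xi/\rho)^m$. Let $\xi\to0$.

**Step 3: discretization.** Let $\delta=\rho/(2m^2)$. Cut $[0,1]$ at the points $X_i+l\delta$, for integers $|l|\le2m^2$. Call the $O(nm^2)$ resulting open intervals *letters*. A letter is *far* if all its points are more than $\rho$ away from the data. Every other letter has length at most $\delta$.

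Say that letters $I_1\le\dots\le I_m$ are *$k$-acceptable* if there are pieces $C_1\le\dots\le C_m$ of cost at most $k$ such that $I_j\subset C_j$ whenever $I_j$ is far, and
$$\sum_je_j^2\le4m^4,\qquad\text{where }e_j=\lfloor\operatorname{dist}(I_j,C_j)/\delta\rfloor.$$
Let $T_k$ be the union of the blocks $O\cap\prod_jI_j$ over the $k$-acceptable sequences. Up to a null set,
$$S_k^\rho\subset T_k\subset S_k^{(1+1/m)\rho}.\tag{6}$$

For the first inclusion, take a minimizer in (4). We have $e_j\delta\le\operatorname{dist}(q_j,C_j)$. Moreover, if $q_j$ lies in a far letter, the only piece within $\rho$ of it is the gap containing that letter.

For the second, every $q_j\in I_j$ satisfies $\operatorname{dist}(q_j,C_j)\le(e_j+2)\delta$. By (4), $\operatorname{dist}(\mathbf q,S_k)\le\rho+2\delta\sqrt m\le(1+1/m)\rho$.

Together, (5) and (6) give $\operatorname{Vol}(T_k)\le e\operatorname{Vol}(S_k^\rho)$.

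**Step 4: the automaton.** A block has volume $\prod_j|I_j|/\nu_j$, where $\nu_j=\#\{i\le j:I_i=I_j\}$. Let $D$ be the product of the denominators of all $v_k$ and of all $|I|/\nu$, for letters $I$ and $1\le\nu\le m$. It has polynomial bit size.

Consider the binary words, of a fixed polynomial length $N$, that encode in fields of fixed width a tuple
$$(k,y_0,I_1,y_1,\dots,I_m,y_m).$$
Here $(I_j)$ must be $k$-acceptable, and the $y_j$ must be integers with $0\le y_0<Dv_k$ and $0\le y_j<D|I_j|/\nu_j$ for $j\ge1$.

A nondeterministic automaton of polynomial size recognizes these words. It guesses the pieces $C_j$ one at a time. Its state holds $k,j,I_j,\nu_j,C_j,t_j$, the partial cost (at most $k$) and the partial sum of the $e_j^2$ (at most $4m^4$). The fields for $k$ and $I_j$ have logarithmic width, so they can be read into the state. Comparing $y_j$ with its bound requires only a position in the field and a flag.

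Under the uniform law on accepted words, the pair formed by $k$ and a block of $T_k$ has probability proportional to $v_k$ times the volume of the block.

**Step 5: rejection.** An *ideal round* draws a uniform accepted word. It then draws $\mathbf q$ uniformly in the corresponding block, by sorting independent uniform points of the letters, and keeps $\mathbf q$ if $\mathbf q\in S_k^\rho$. By (3) and (6), a kept point has density $f$. By Step 3, the round succeeds with probability at least $1/e$.

Let $\theta=\eta/10$. An *actual round* uses the Fact with $\tau=\theta2^{-N}$, and fails if the word returned is not an accepted word of length $N$. Each accepted word then has its ideal probability up to a factor in $[1-\theta,1+\theta]$.

Run rounds until one succeeds, up to a limit of $O(\log(1/\theta)+n\log(1/\lambda))$ rounds, chosen so that all fail with probability at most $\theta\lambda^n$. If all fail, output a uniform point of $O$. The uniform density is at most $\lambda^{-n}f$, so
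$$e^{-\eta}\le\frac{(1-\theta)^2}{1+\theta}\le\frac{\hat f}f\le\frac{1+\theta}{1-\theta}+\theta\le e^\eta.$$
The privacy claim follows because $\mathrm{IS}_2^\rho$ is $\epsilon$-DP. ∎

## B Omitted proofs

### B.1 Proof of Theorem 1

Let $h=1/(10m)$. We may assume $\rho<h/2$, since otherwise the bound is at least $1$. With $o_j=(j-1)/m$, define the boxes
$$L=\prod_{j=1}^m[o_j+2h,\,o_j+3h],\qquad H=\prod_{j=1}^m[o_j+7h,\,o_j+8h].$$
Let $L^+,H^+\subset O$ be their enlargements by $h/2$ in sup norm.

For $\mathbf x\in L\cup H$, define a sorted dataset $\mathbf X^{\mathbf x}$. Its entries of ranks $r_j-K,\dots,r_j+K$ equal $x_j$. The remaining entries with ranks between $r_{j-1}$ and $r_j$ equal $o_j$, and the remaining entries above rank $r_m$ equal $1$. On this dataset, $(K,\rho)$-accuracy means $\|\mathbf q-\mathbf x\|_\infty\le\rho$.

Fix the noise, and let $\tilde{\mathbf X}=\mathrm{proj}(\mathbf X^{\mathbf x}+\mathbf w)$. Every point has moved by at most $h$.

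**Claim.** *If $(\mathbf x,\mathbf q)\in L\times H^+$ or $(\mathbf x,\mathbf q)\in H\times L^+$, then $u(\tilde{\mathbf X},\mathbf q)\ge-(K+2m)$.*

No $q_j$ is a point of $\tilde{\mathbf X}$. The number of points below $q_j$ is $r_j+K$ for all $j$ in the first case, and $r_j-K-1$ for all $j$ in the second. In both cases, each interval $(q_{j-1},q_j)$ with $2\le j\le m$ holds exactly $g_j\ge1$ points. Move one of them to $q_j$.

In the first case, also take $K+1$ points below $q_1$, and move one to $q_1$ and the others to $1$. In the second case, take $K+1$ points above $q_m$, and move one to $q_1$ and the others to $0$.

The resulting dataset $\mathbf Y$ has $r_j-1$ points below $q_j$ and exactly one at $q_j$, for every $j$. Hence $\mathcal Q(\mathbf Y)=\mathbf q$ and $u(\mathbf Y,\mathbf q)\ge-m$. We moved $K+m$ points, so the claim follows from the sensitivity bound.

Since the claim is symmetric in $L$ and $H$, we may assume $\mu(L^+)\le\mu(H^+)$. For $\mathbf x\in L$, the cube $C_{\mathbf x}$ of center $\mathbf x$ and radius $\rho$ lies in $L^+$. If $\mu(L^+)=0$, this cube has probability zero and we are done.

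Otherwise, the claim shows that the normalizing constant at $\tilde{\mathbf X}$ is at least $\lambda^{K+2m}\mu(H^+)$, for every value of the noise. As $u\le0$,
$$\mathbb P\big(\mathcal M(\mathbf X^{\mathbf x})\in C_{\mathbf x}\big)\le\lambda^{-(K+2m)}\,\frac{\mu(C_{\mathbf x})}{\mu(H^+)}.$$
By Fubini's theorem, the average of $\mu(C_{\mathbf x})$ over uniform $\mathbf x\in L$ is at most $(2\rho/h)^m\mu(L^+)$. For some $\mathbf x\in L$, the last ratio is therefore at most $(20m\rho)^m$. ∎

### B.2 Proof of Proposition 2

If $d(\mathbf X,\mathbf Y)\le K$, then $X_{(r-K)}\le Y_{(r)}\le X_{(r+K)}$ for all $r$. An inaccurate output thus has $\ell_s^\rho>K$, and these outputs have total weight at most $\lambda^K\operatorname{Vol}(O)$.

The set $(1-\theta)\mathcal Q(\mathbf X)+\theta O$ lies in $O$ and has volume $\theta^m\operatorname{Vol}(O)$. On it, $\ell_\infty^\rho=0$ if $\theta=\rho$, and $\ell_2^\rho=0$ if $\theta=\rho/\sqrt m$. This proves the first two bounds.

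For HSJointExp, let $\tilde{\mathbf X}$ be the jittered data and let $\gamma=\beta\rho/n^2$. Two given points of $\tilde{\mathbf X}$ are within $\gamma$ of each other with probability at most $\gamma/\rho$. With probability at least $1-\beta$, all points are therefore $\gamma$-separated. The block $\prod_j[\tilde X_{(r_j)},\tilde X_{(r_j+1)})$ then has volume at least $\gamma^m$ and utility at least $-m$.

Each order statistic has moved by at most $\rho$. For an inaccurate output, some $j$ thus satisfies $|\#\{i:\tilde X_i\le q_j\}-np_j|\ge K$. The triangle inequality, applied to the bins on each side of $q_j$, gives $u_{\rm JE}\le-K$. The output space has volume at most $3^m$, so the conditional failure probability is at most $(3/\gamma)^m\lambda^{K-m}$. ∎

### B.3 Proofs of Corollary 3 and Example 1

Let $E$ be the event that every atom is sampled $n/m$ times, up to an error of $n^{2/3}/(2m)$. By Hoeffding's inequality, $\mathbb P(E)\to1$ uniformly in $\mathbf x$. We work on $E$, with $n$ large.

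*Part 1.* Take $K=\lfloor n/(2m)-n^{2/3}\rfloor$. Then $X_{(r_j-K)}=X_{(r_j+K)}=x_j$ for all $j$. With $\beta=1/n$, each bound in Proposition 2 is at most $1/n+\exp(cmn-\epsilon n/(4m)+o(n))$, which tends to $0$.

*Part 2.* The integer $K=\lfloor n/(2m)\rfloor-1$ is admissible. Let $\mathbf x$ be the vector found in Appendix B.1. A sample of $\mathbb P_{\mathbf x}$ in $E$ is at distance at most $n^{2/3}/2+3m\le n^{2/3}$ from $\mathbf X^{\mathbf x}$. By privacy, the conditional probability of success is at most
$$e^{\epsilon n^{2/3}}(20m\rho_n)^me^{\epsilon(K+2m)/2}=\exp\big(-cmn+\epsilon n/(4m)+o(n)\big)\to0.$$

*Example 1.* Let $G=\prod_j[x_j-\alpha,x_j+\alpha]$. The box $\prod_j(x_j+\alpha,x_j+1/(2m))$ has volume at least $(4m)^{-m}$, and $u_{\rm JE}=-n/(2m)+o(n)$ on it. Hence
$$\mathbb P(\hat{\mathbf q}\in G\mid E)\le(8m\alpha)^me^{\epsilon n/(4m)+o(n)}\to0,$$
because $m/48>1/(4m)$ for $m\ge4$.

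The complement of $\bigcup_j[x_j-\alpha,x_j+\alpha]$ in $[-\alpha,1+\alpha]$ consists of intervals of length at least $1/(2m)$ that contain no jittered point. Given which coordinates of $\hat{\mathbf q}$ fall in each of these intervals, those coordinates are sorted independent uniform points of that interval. The probability that one of them is within $\delta$ of an end of its interval is at most $4m^2\delta$.

If $\|\hat{\mathbf q}-\mathbf x\|_\infty\le\delta$, then either this happens or $\hat{\mathbf q}\in G$. Taking $\delta=1/(8m^2)$ completes the proof. ∎

### B.4 Proof of Theorem 4

*Upper bound.* By induction, (1) gives $t_{j-1}\le t_j$ and $A(q_j)\le t_j\le B(q_j)$.

For $j\le m$, let group $j$ consist of the $X_{(i)}$ with $t_{j-1}<i\le t_j$. Exactly $(A(q_j)-t_{j-1})_+$ of its points are below $q_j-\rho$. Delete $c_j$ of those, which is possible since $g_j\ge1$. At most $g_j$ points remain, and at most $g_j-1$ of them are below $q_j-\rho$. Fill the group to size $g_j$ with copies of $q_j$.

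The last group consists of the $n-t_m$ remaining data points. Delete $c_{m+1}$ of them, and fill it to size $n-r_m$ with copies of $q_m$.

The resulting dataset $\mathbf Y$ has $n$ points, and $d(\mathbf X,\mathbf Y)\le\sum_jc_j$. The $r_j$ points of the first $j$ groups are at most $q_j+\rho$. All points of later groups, and at least one point of group $j$, are at least $q_j-\rho$. Hence $|Y_{(r_j)}-q_j|\le\rho$ for all $j$.

*Lower bound.* Let $\|\mathcal Q(\mathbf Y)-\mathbf q\|_\infty\le\rho$. Put $q_0=-\infty$, $q_{m+1}=+\infty$ and $r_{m+1}=n+1$, and define
$$s_j=t_j-r_j,\qquad a_j=A(q_j)+1-r_j,\qquad b_j=B(q_j)-r_j.$$
Then $s_0=b_0=0$ and $a_{m+1}=0$. The recursion reads $c_j=(a_j-s_{j-1})_+$ for $j\le m+1$, and $s_j=\min\{s_{j-1}+c_j,b_j\}$ for $j\le m$.

Call $i\in\{0,\dots,m\}$ a *restart* if $s_i=b_i$. For a restart $i$, let $i'$ be the next restart, or $m+1$ if there is none. Suppose that $c_{i+1}+\dots+c_{i'}>0$, and let $j$ be the last index in $(i,i']$ with $c_j>0$. No index strictly between $i$ and $j$ is a restart, so $s_{j-1}=b_i+c_{i+1}+\dots+c_{j-1}$. Therefore
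$$c_{i+1}+\dots+c_{i'}=a_j-b_i.$$

The interval $(q_i+\rho,q_j-\rho)$ contains at least $A(q_j)-B(q_i)$ points of $\mathbf X$, and at most $r_j-r_i-1$ points of $\mathbf Y$. At least $a_j-b_i$ points of $\mathbf X$ in it must thus be replaced. The intervals obtained from different restarts are disjoint. Summing over restarts gives $d(\mathbf X,\mathbf Y)\ge\sum_jc_j$. ∎

### B.5 Proof of Theorem 6

Let $m$ be even, and let $b_1,\dots,b_{m/2}$, $T$ and $k\le m/2$ be positive integers. Call $S\subset\{1,\dots,m/2\}$ a *solution* if $|S|=k$ and $\sum_{i\in S}b_i=T$. Counting solutions is #P-hard, since summing over $k$ solves the counting version of Subset Sum. Below, "poly" means polynomial in the size of this instance.

Put
$$\Lambda=2^{m+3}\Big(m+T+\sum_ib_i\Big),\qquad a_i=\Lambda+b_i,\qquad R_0=k\Lambda+T.$$
The integer $a_S=\sum_{i\in S}a_i$ equals $R_0$ exactly when $S$ is a solution. Define
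$$V(R)=\operatorname{Vol}\{\mathbf y\in\mathbb R^m:\|\mathbf y\|_2^2\le R,\ y_i\le\sqrt{a_i}\text{ for }i\le m/2\}.$$

**Step 1: values of $Z$ determine $V(R)$ for $|R-R_0|<1$.** Let $\sigma=1/(4(m+1)(R_0+1))$, and set
$$x_{2i-1}=\frac i{m+1},\qquad x_{2i}=x_{2i-1}+\sigma\sqrt{2a_i},\qquad\rho=\sigma\sqrt R.$$
Among the constraints defining $O$, only those of the form $q_{2i-1}\le q_{2i}$ can cut the ball of center $\mathbf x$ and radius $\rho$. Their hyperplanes are orthogonal and lie at distances $\sigma\sqrt{a_i}$ from $\mathbf x$. The intersection of the ball with $O$ therefore has volume $\sigma^mV(R)$.

Take $2K+1$ copies of each $x_j$ as the dataset, with $p_j=(2j-1)/(2m)$. Replacing $K$ points cannot change the empirical quantiles. Thus $\ell_2^\rho$ is zero on the ball and exceeds $K$ outside it, and
$$|Z-\sigma^mV(R)|\le\lambda^K.$$
Rounding $\mathbf x$ and $\rho$ to rationals within distance $\xi$ changes the volume by $O(m\xi)$. With $K$, $\log(1/\xi)$ and $N$ polynomial, we obtain $V(R)$ to any prescribed accuracy $2^{-\rm poly}$.

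**Step 2: values of $V$ determine the number of solutions.** Apply inclusion–exclusion to the violated constraints, and substitute $y_i=\sqrt{a_i+sv_i}$ for $i\in S$, where $s=R-a_S$. This gives
$$V(R)=\sum_S(-1)^{|S|}V_S(R-a_S).$$
Here $V_S(s)=0$ for $s\le0$, and for $s>0$,
$$V_S(s)=\frac{\omega_{m-|S|}}{2^{|S|}}\,s^{\frac{m+|S|}2}\int_{v\ge0,\ \sum_{i\in S}v_i\le1}\Big(1-\sum_{i\in S}v_i\Big)^{\frac{m-|S|}2}\prod_{i\in S}(a_i+sv_i)^{-1/2}\,dv,$$
where $\omega_l\le6$ is the volume of the unit ball of $\mathbb R^l$. This expression is holomorphic on $\operatorname{Re}s>0$, with modulus at most $6\max\{1,|s|\}^m$.

Let $|R-R_0|<1$. Sets with $a_S>R_0$ contribute nothing to $V(R)$. Sets with $a_S<R_0$ contribute a function $G(R)$ that is holomorphic on this complex disc and bounded by $M=6\cdot2^m(R_0+1)^m$. By Cauchy's estimate, $|G^{(m)}|\le m!\,2^mM$ on $[R_0-\frac12,R_0+\frac12]$.

For $0<\eta\le1/(2m)$, consider the finite difference
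$$\Delta=\sum_{i=0}^m(-1)^i\binom mi\,V\big(R_0+(1-i)\eta\big).$$
The contribution of $G$ to $\Delta$ has modulus at most $\eta^m\,m!\,2^mM$. A solution $S$ contributes only through $i=0$, by $(-1)^kV_S(\eta)$. Dirichlet's integral gives
$$V_S(\eta)=\theta_S\,\kappa\,\eta^{(m+k)/2},\qquad\kappa=\frac{\pi^{(m-k)/2}}{2^k\,\Lambda^{k/2}\,\Gamma(1+(m+k)/2)},$$
where
$$1\ge\theta_S\ge\prod_{i\in S}\Big(1+\frac{b_i+1}\Lambda\Big)^{-1/2}\ge1-2^{-m-3}.$$
There are at most $2^m$ solutions, so
$$\left|\frac{(-1)^k\Delta}{\kappa\,\eta^{(m+k)/2}}-\#\{\text{solutions}\}\right|\le\frac18+\frac{m!\,2^mM}{\kappa}\,\eta^{(m-k)/2}.$$

Since $m-k\ge1$ and $m!\,2^mM/\kappa\le2^{\rm poly}$, some $\eta=2^{-\rm poly}$ makes the right side at most $1/4$. The number of solutions is then recovered by rounding, from $m+1$ values of $V$ known to accuracy $2^{-\rm poly}$. Step 1 supplies these values. ∎
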